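# The regularized CQ algorithm without convexity: local convergence for semialgebraic split feasibility problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The split feasibility problem asks for $x\in C$ with $Ax\in Q$. The CQ algorithm with the norm-free stepsize $\rho_nf(x_n)/\|\nabla f(x_n)\|^2$ is not a descent method, and its analysis rests on convexity. We show that in finite dimensions, near a solution, it suffices that the sets be closed and semialgebraic. No transversality or other regularity is assumed. First, for $\rho_n$ in a compact subinterval of $(0,4)$, every solution is stable and the iterates converge locally. This remains true under small summable errors and for finitely many constraints visited in an arbitrary order. In particular, unrestricted products of relaxed projections onto finitely many closed semialgebraic sets converge locally. Second, we add a regularization term with small weights satisfying only $\alpha_n\to0$ and $\sum\alpha_n=\infty$. The algorithm then converges locally to every strict local minimum-norm solution. The proofs use an approximate Pythagorean identity with logarithmic weights.

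**MSC:** 65K10; 90C26; 47J25; 14P10

**Keywords:** split feasibility problem; regularized CQ algorithm; minimum-norm solution; nonconvex projections; semialgebraic set

## 1 Introduction

Let $C\subset\mathbb R^d$ and $Q\subset\mathbb R^{d'}$ be nonempty closed sets, and let $A:\mathbb R^d\to\mathbb R^{d'}$ be linear. The split feasibility problem (SFP) of Censor and Elfving [1] is to find a point of

$$S=\{x\in C: Ax\in Q\}.\tag{1.1}$$

Put $f(x)=\frac12\operatorname{dist}(Ax,Q)^2$. For convex sets, Byrne's CQ algorithm [2] applies projected gradient steps to $f$, with stepsizes restricted by $\|A\|$. In 2012, López et al. [3] removed this restriction by taking

$$\lambda_n=\frac{\rho_nf(x_n)}{\|\nabla f(x_n)\|^2},\qquad 0<\rho_n<4.\tag{1.2}$$

In 2017, Tian and Zhang [4] combined (1.2) with Tikhonov regularization in order to select the solution of minimum norm:

$$x_{n+1}=P_C\big(x_n-\lambda_n(\nabla f(x_n)+\beta_nx_n)\big),\qquad \beta_n\to0,\quad\sum\beta_n=\infty.\tag{1.3}$$

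These works rely on Fejér monotonicity: an unregularized step does not increase the distance to any solution. Constraints on sparsity, rank or magnitudes are not convex, and for them this property fails. They are, however, semialgebraic. Two main approaches to nonconvex sets are available.

The first imposes regularity on the sets or their intersection. Alternating projections converge locally under transversality conditions [5, 6]. Noll and Rondepierre [7] allow two sets to meet tangentially, under a Hölder regularity condition. Dao and Phan [8] treat relaxed projections onto several sets, under superregularity and linear regularity. Some hypothesis is needed, since for general closed sets the cluster points can form a continuum [9].

The second uses the Kurdyka–Łojasiewicz inequality [10], and it has been applied to the nonconvex SFP [11]. It requires a function that decreases along the iteration. The stepsize (1.2) need not decrease $f$, and there is no evident substitute for $f$ when three or more sets are visited in turn. Vanishing parameters cause a further difficulty. Recent results treat smoothing parameters that follow certain power laws [12, 13]. Norm reduction by a small Tikhonov term has been analyzed when the minimizers form a nondegenerate manifold [14].

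In this paper we assume only that the sets are closed and semialgebraic, and that $\rho_n$ stays away from $0$ and $4$. We prove the following.

1. Every solution is stable, and the iterates converge from all nearby starting points under small summable errors. Finitely many constraints may be visited in any order (Theorem 3.3). This includes products of relaxed projections (Corollary 3.4).
2. With small, vanishing, nonsummable regularization weights, the algorithm converges locally to each strict local minimum-norm solution. For almost every center of regularization, each bounded sequence with a cluster point in $S$ converges (Theorem 3.6). The weights need not be monotone.

To our knowledge, the first statement is new even for exact cyclic projections onto three sets.

The idea is to replace $\frac12\|y-z\|^2-\frac12\|x-z\|^2$ by

$$\Theta(x,y)=\langle E(x),y-x\rangle+\tfrac12\|y-x\|^2\log\frac1{\|y-x\|},\tag{1.4}$$

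where $E$ is a vector field obtained from resolution of singularities. We show that $\Theta$ is additive along polygons, up to an error. A projection step of length $t$ contributes $-\frac12t^2\log(1/t)$ to the sum and only $O(t^2)$ to the error. Near a solution, the logarithm dominates.

Several ideas come from earlier work. Kirchheim, Kopecká and Müller [15] bounded the squared displacement of a product of linear projections by the sum of its squared steps. Lemma 2.8 is a nonlinear counterpart. Our admissible fields are modeled on Lipschitz stratifications [16, 17], which Lai and Song [18] used to study subgradient sequences. We construct the fields by the finiteness principle of Fefferman and Shvartsman [19]. The telescoping over scales is in the spirit of Young integration [20], and the last proof uses the limiting-curve method of stochastic approximation [21].

## 2 Preliminaries

We write $B$ for the closed unit ball of $\mathbb R^d$ and $P_Q(y)$ for the set of points of $Q$ nearest to $y$. We put $L(w)=w\log(1/\|w\|)$ and $L(0)=0$.

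We use the standard facts of semialgebraic geometry [22]. Sets defined by first-order formulas from semialgebraic data are semialgebraic, and semialgebraic families of nonempty sets have semialgebraic selections. Semialgebraic sets are finite disjoint unions of semialgebraic $C^1$ manifolds. A semialgebraic $C^1$ function has finitely many critical values. A semialgebraic function of one variable grows at most polynomially. It is piecewise $C^1$, monotone and of constant sign, and the number of pieces is bounded in families.

**Lemma 2.1** *Let $\{Y_a\}$ be a semialgebraic family of compact sets. There are $N\ge1$ and a semialgebraic family of Lipschitz paths $[0,1]\to Y_a$, of speed at most $N\operatorname{diam}Y_a$, that join any two points of the same connected component of $Y_a$.*

*Proof* Semialgebraic triviality and triangulation [22, Chapters 8 and 9] give a semialgebraic family of continuous connecting paths. Their coordinates have a bounded number of monotone pieces. Hence their $\ell^1$ arc length is semialgebraic and at most $N\operatorname{diam}Y_a$. Parametrize proportionally to it. □

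**Lemma 2.2** (See [23, Theorem 0.1 and Corollary 4.9]) *Let $W$ be a compact semialgebraic set, and let finitely many polynomials $\phi$ be given. There are a compact real analytic manifold $\mathcal N$ and an analytic map $\pi$ with $\pi(\mathcal N)=W$ that have the following property. Near each point of $\mathcal N$ there are coordinates in which every $\phi\circ\pi$ is either zero or a monomial times a nonvanishing analytic function.*

**Lemma 2.3** (See [19, Theorem 1.1]) *There is $\gamma=\gamma(d)\ge1$ with the following property. Assign a nonempty compact convex subset of $\mathbb R^d$ to each point of a pseudometric space. If the assignment has a $K$-Lipschitz selection on every set of at most $2^d$ points, then it has a $\gamma K$-Lipschitz selection on the whole space.*

For the rest of this section, fix a closed ball $X\subset\mathbb R^d$, polynomial maps $A_i:\mathbb R^d\to\mathbb R^{d_i}$ and nonempty closed semialgebraic sets $Q_i\subset\mathbb R^{d_i}$, $1\le i\le p$. The letter $M$ and the symbol $O(\cdot)$ denote constants that depend only on these data and may change from line to line. Put $k=2^d$.

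**Definition 2.4** A *marked point* is a triple $(x,i,q)$ with $x\in X$ and $q\in P_{Q_i}(A_i(x))$. Its residual and gradient are

$$r=A_i(x)-q,\qquad g=A_i'(x)^*r.$$

A 1-Lipschitz map $v:X\to B$ is *admissible* if $|\langle v(x),g\rangle|\le\|r\|^2$ at every marked point. We set

$$\sigma(x)=\{v(x):v\text{ admissible}\},\qquad h(x,w)=\max_{v\in\sigma(x)}\langle v,w\rangle.$$

The set $\sigma(x)$ is compact, convex and symmetric, and

$$\sigma(x)\subset\sigma(y)+\|x-y\|B.\tag{2.1}$$

Along a differentiable curve of marked points with fixed $i$, the function $t'\mapsto\|A_i(x(t))-q(t')\|^2$ is minimal at $t'=t$. Thus $\langle\dot q,r\rangle=0$ at interior times, and

$$\langle\dot x,g\rangle=\langle\dot r,r\rangle.\tag{2.2}$$

We also need a finite version of $\sigma$. Let $\sigma^*(x_0)$ consist of those $v_0\in B$ for which, given any $k$ marked points at positions $x_1,\dots,x_k$, there are $v_1,\dots,v_k\in B$ with

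$$\|v_j-v_l\|\le\|x_j-x_l\|\quad(0\le j,l\le k),\qquad |\langle v_j,g_j\rangle|\le\|r_j\|^2\quad(1\le j\le k).$$

Repetitions are allowed. The graph of $\sigma^*$ is semialgebraic, and

$$\sigma(x)\subset\sigma^*(x)\subset\gamma\sigma(x).\tag{2.3}$$

To see the second inclusion, take $v_0\in\sigma^*(x)$. Assign $\{v\in B:|\langle v,g\rangle|\le\|r\|^2\}$ to each marked point, and assign $\{v_0\}$ to one extra point at position $x$. Apply Lemma 2.3 with the distance between positions. The selection depends only on position, and after division by $\gamma$ it is admissible.

**Lemma 2.5** *There is a bounded map $E:X\to\mathbb R^d$ such that*

$$\langle E(x),g\rangle=\|r\|^2\log\frac1{\|r\|}+O(\|r\|^2)\quad\text{at every marked point},\tag{2.4}$$

$$E(y)-E(x)-L(y-x)\in M\big(\sigma(x)+\|y-x\|B\big)\quad\text{for all }x,y\in X.\tag{2.5}$$

*Proof* We first show that for each $n$ there is $M_n$ such that any $n$ marked points admit vectors $v_j$ with

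$$\begin{gathered}\|v_j\|\le M_n,\qquad\|v_j-v_l-L(x_j-x_l)\|\le M_n\|x_j-x_l\|,\\ |\langle v_j,g_j\rangle-\langle L(r_j),r_j\rangle|\le M_n\|r_j\|^2.\end{gathered}\tag{2.6}$$

Fix the indices $i$ of the points. The $n$-tuples then form a compact semialgebraic set $W$. Apply Lemma 2.2 to the coordinates $\phi$ of all the vectors $x_j-x_l$ and $r_j$. Cover $\mathcal N$ by finitely many relatively compact parts of the resulting charts.

Lift a given tuple to a point $y$ of such a part, and differentiate in the bounded direction with components $y_a\log(1/|y_a|)$. A monomial $\chi$ has derivative $\chi\log(1/|\chi|)$ in this direction. Therefore

$$\dot\phi=\phi\log(1/|\phi|)+O(|\phi|).$$

If $\phi$ is a coordinate of a vector $w$, then $|\phi|\log(\|w\|/|\phi|)\le\|w\|$. Hence $\dot w=L(w)+O(\|w\|)$ for $w=x_j-x_l$ and for $w=r_j$. By (2.2), the vectors $v_j=\dot x_j$ satisfy (2.6).

Now take $n=2k(2d+1)+2$. For $x_0\in X$ and a $k$-tuple $\mathbf c$ of marked points, let $\Gamma(x_0,\mathbf c)$ be the set of $v_0$ that extend to a solution $v_0,\dots,v_k$ of (2.6) with constant $M_n$. The last condition of (2.6) is imposed only for $j\ge1$. Put $\Gamma(x_0)=\bigcap_{\mathbf c}\Gamma(x_0,\mathbf c)$. For fixed $x,y$, consider the compact convex sets

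$$\big\{(v,v')\in\Gamma(x,\mathbf c)\times\Gamma(y,\mathbf c'):\ \|v'-v-L(y-x)\|\le M_n\|y-x\|\big\}\subset\mathbb R^{2d}.$$

Any $2d+1$ of them meet, by the choice of $n$. By Helly's theorem they have a common point $(v,v')\in\Gamma(x)\times\Gamma(y)$.

Choose any $E(x)\in\Gamma(x)$. Tuples containing a marked point at $x$ give (2.4). Subtracting two solutions of (2.6) shows that $\Gamma(x)-\Gamma(x)\subset2M_n\sigma^*(x)$. Comparing $(E(x),E(y))$ with $(v,v')$, and using (2.1) and (2.3), we get (2.5). □

The next lemma shows that there are many admissible fields.

**Lemma 2.6**

(i) *Let $c_a:[0,1]\to X$ be a semialgebraic family of $N$-Lipschitz paths, and let $\theta>0$. There is $K$ such that, for every $a$, we have $\dot c_a(t)\in K\sigma(c_a(t))$ outside a set of times of measure at most $\theta$.*

(ii) *Every semialgebraic subset of $X$ has a finite partition into semialgebraic $C^1$ manifolds $\Sigma$ such that $T_x\Sigma\subset\operatorname{span}\sigma(x)$ for all $x\in\Sigma$.*

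*Proof* (i) By (2.3) we may work with $\sigma^*$. For $K\ge N$, let $I_{a,K}$ be the set of times at which $\dot c_a(t)$ exists and is not in $K\sigma^*(c_a(t))$. At these times choose $k$ marked points that witness the failure, semialgebraically in $(a,K,t)$, and put $x_0=c_a(t)$. Let $\phi$ be a coordinate of some $x_j-x_l$ or $r_j$.

We claim that the measure of $\{t\in I_{a,K}:|\dot\phi|>\tau|\phi|\}$ tends to zero as $\tau\to\infty$, uniformly in $(a,K)$. Suppose not. Since the number of pieces is bounded, there is $b>0$ such that, for every large $\tau$, some $(a,K)$ admits a closed interval of length $b$ on which $\phi$ is $C^1$ and $|\dot\phi|>\tau|\phi|>0$. Choose these semialgebraically in $\tau$. The ratio of the maximum to the minimum of $|\phi|$ on the interval is then a semialgebraic function of $\tau$ that is at least $e^{b\tau}$. This is impossible.

Fix $\tau$ so that these exceptional sets have total measure at most $\theta$. At all but finitely many of the remaining times in $I_{a,K}$, (2.2) gives

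$$\|\dot x_j-\dot x_l\|\le\tau\|x_j-x_l\|,\qquad\|\dot x_j\|\le N+\tau\operatorname{diam}X,\qquad|\langle\dot x_j,g_j\rangle|\le\tau\|r_j\|^2.$$

For $K=N+\tau(1+\operatorname{diam}X)$, the vectors $\dot x_j/K$ contradict the choice of the marked points. So $I_{a,K}$ has measure at most $\theta$.

(ii) On a semialgebraic $C^1$ manifold, the inclusion fails on a semialgebraic subset, by (2.3). Suppose this subset has full dimension. Then, on a small box, one partial derivative of a semialgebraic parametrization lies nowhere in $\operatorname{span}\sigma$. A coordinate segment contradicts (i). The subset therefore has lower dimension. Remove its closure and proceed by induction on the dimension. □

We measure $\sigma(x)$ by its widths

$$\ell_j(x)=\min_{\dim T=j-1}\ \max_{v\in\sigma(x)}\operatorname{dist}(v,T),\qquad1\le j\le d,$$

where $T$ runs over linear subspaces. We put $\ell_0=\infty$ and $\ell_{d+1}=0$. The widths are 1-Lipschitz by (2.1). John's theorem gives a symmetric positive semidefinite matrix $G(x)$ with $G(x)B\subset\sigma(x)\subset\sqrt d\,G(x)B$. Let $T_j(x)$ be spanned by orthonormal eigenvectors for its $j$ largest eigenvalues. Then

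$$\ell_j(x)\,(T_j(x)\cap B)\subset\sqrt d\,\sigma(x)\quad(j\ge1),\qquad\sigma(x)\subset T_j(x)+\sqrt d\,\ell_{j+1}(x)B.\tag{2.7}$$

**Lemma 2.7** *There is $\kappa\in(0,1)$ with the following property. Let $0\le j\le d$ and $0<s\le\operatorname{diam}X$. Let $Y\subset X\cap(x+sB)$ be a connected set containing $x$. If $\ell_j(x)\ge s/\kappa$ and $\ell_{j+1}\le\kappa s$ on $Y$, then $Y\subset x+T_j(x)+\frac s4B$.*

*Proof* Let $\ell_j^*$ denote the widths of $\sigma^*$. By (2.3), $Y$ lies in the closure $Y^*$ of

$$\{y\in X:\|y-x\|\le s,\ \ell_{j+1}^*(y)\le\gamma\kappa s\},$$

and $\ell_{j+1}\le\gamma\kappa s$ on $Y^*$. The sets $Y^*$ form a semialgebraic family with parameters $(x,s,\kappa)$. By Lemmas 2.1 and 2.6, each point of $Y$ is joined to $x$ by a path $c$ in $Y^*$ of speed at most $Ns$, with $\dot c\in K\sigma(c)$ outside a set of measure $1/(8N)$. Here $N$ and $K$ do not depend on $x$, $s$ or $\kappa$.

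Let $y\in Y^*$. By (2.1) and (2.7), every unit vector of $T_j(x)$ is within $O(s/\ell_j(x))=O(\kappa)$ of $T_j(y)$. These spaces have equal dimension, so their orthogonal projectors differ by $O(\kappa)$. At the nonexceptional times, (2.7) now gives

$$\operatorname{dist}(\dot c,T_j(x))\le M(K+N)\kappa s.$$

Choose $\kappa$ so that this is at most $s/8$, and integrate. The exceptional times contribute at most $s/8$. □

**Lemma 2.8** *Let $x:[0,1]\to X$ be Lipschitz, with $\dot x=\xi+e$ for integrable $\xi$ and $e$. Put*

$$R=\max_t\|x(t)-x(0)\|,\qquad\mathcal D=\int_0^1\big(h(x,\xi)+R\|e\|\big)\,dt.$$

*Then*

$$R^2\le M\mathcal D,\qquad h\Big(x(0),\ x(1)-x(0)-\int_0^1e\,dt\Big)\le M\mathcal D.\tag{2.8}$$

*Proof* Assume $R>0$. We construct a tree of time intervals $I$ with scales $s_I$. Writing $x_I=x(\min I)$, we require

$$s_I/2\le\max_{t\in I}\|x(t)-x_I\|\le s_I.\tag{2.9}$$

The root is $[0,1]$, with scale $R$. Starting from the left end of $I$, make a cut whenever the path first reaches distance $s_I/4$ from its position at the preceding cut. Discard the last cut. The resulting intervals are the children of $I$. They satisfy (2.9) with scale $s_I/2$.

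The number of intervals of scale $s$ is at most $2/s$ times the length of the path. Hence $\mu=\sum_Is_I^2$ is finite. We shall prove

$$\mu\le M\mathcal D.\tag{2.10}$$

If $v$ is 1-Lipschitz and $t\in I$, then

$$\Big|\int_{\min I}^t\langle v(x)-v(x_I),\dot x\rangle\Big|\le2\sum_{J\subsetneq I}s_J^2.\tag{2.11}$$

Indeed, at almost every time, $v(x)-v(x_I)$ is the sum of the differences $v(x_J)-v(x_{\hat J})$ over the proper descendants $J$ containing that time, where $\hat J$ is the parent of $J$. Each difference is a constant vector of norm at most $2s_J$. After integration it is paired with a displacement of norm at most $s_J$.

Fix $K=\max\{1/\kappa,48\sqrt d\}$. The *type* of $I$ is the largest $j\in\{0,\dots,d\}$ with $\ell_j(x_I)\ge Ks_I$. For this $j$ put $\ell_I=\min\{\ell_j(x_I),KR\}$, so that $\ell_I\ge Ks_I$. Since the widths are 1-Lipschitz, types do not decrease along a branch. A child $J$ of the same type satisfies $\ell_J\ge\frac34\ell_I$. Consequently, along any branch,

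$$\sum_{I\text{ of type }j}\frac{s_I}{\ell_I}\le\frac3K.\tag{2.12}$$

Let $\mu_j$ be the part of $\mu$ coming from type $j$, and let $\mu_{>j}=\sum_{l>j}\mu_l$. We divide the intervals of type $j$ into two cases.

*Case 1.* We have $\ell_{j+1}\le\kappa s_I$ throughout $x(I)$.

By Lemma 2.7 and (2.9), there are $t\in I$ and a unit vector $w\in T_j(x_I)$ with $\langle w,x(t)-x_I\rangle\ge s_I/4$. By (2.7), some admissible $v$ has $v(x_I)=\ell_Iw/\sqrt d$. Its norm along the path is at most $(K+2)R$. Writing $\mathcal D(I)$ for the part of $\mathcal D$ over $I$, we obtain from (2.11)

$$\frac{\ell_Is_I}{4\sqrt d}\le(K+2)\mathcal D(I)+2\sum_{J\subsetneq I}s_J^2.$$

Multiply by $4\sqrt d\,s_I/\ell_I$ and sum over these $I$. By (2.12), their contribution to $\mu_j$ is at most

$$\frac{12\sqrt d}K\big((K+2)\mathcal D+2\mu_j+2\mu_{>j}\big)\le M\mathcal D+\tfrac12(\mu_j+\mu_{>j}).$$

*Case 2.* We have $\ell_{j+1}(x(t))>\kappa s_I$ for some $t\in I$.

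Fix an integer $\nu$ with $2^\nu\kappa\ge K+1$. Choose a descendant $J\ni t$ that lies $\nu$ generations below $I$. Then $\ell_{j+1}(x_J)\ge Ks_J$, so $J$ has type greater than $j$. The map $I\mapsto J$ is injective. These intervals therefore contribute at most $4^\nu\mu_{>j}$.

Together the two cases give $\mu_j\le M(\mathcal D+\mu_{>j})$. Downward induction from $j=d$ proves (2.10), and hence $R^2\le M\mathcal D$. Finally, for admissible $v$ and $v_0=v(x(0))$,

$$\int\langle v_0,\xi\rangle=\int\langle v(x),\xi\rangle+\int\langle v(x)-v_0,e\rangle-\int\langle v(x)-v_0,\dot x\rangle\le\mathcal D+2\mu.$$

This gives the second inequality in (2.8). □

We can now prove the approximate Pythagorean identity. Define $\Theta$ by (1.4), with $E$ from Lemma 2.5 and $\Theta(x,x)=0$.

**Lemma 2.9** *For all $N$ and all $y_0,\dots,y_N\in X$, with $w_n=y_{n+1}-y_n$,*

$$\Big|\Theta(y_0,y_N)-\sum_{n<N}\Theta(y_n,y_{n+1})\Big|\le M\sum_{n<N}\big(h(y_n,w_n)+\|w_n\|^2\big).$$

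*The constant does not depend on $N$.*

*Proof* We claim that, for every Lipschitz path $x$ in $X$ and every $\theta>0$, there is a piecewise continuous map $\Phi(t)$ with

$$\begin{gathered}\Phi(t)-E(x(t))\in M\sigma(x(t))+\theta B,\\ \Big|\int\langle\Phi,\dot x\rangle-\Theta(x(0),x(1))\Big|\le M\int h(x,\dot x).\end{gathered}\tag{2.13}$$

To deduce the lemma, apply the claim to the whole polygon and to each of its sides, subtract, and let $\theta\to0$. By (2.1), the integral of $h(x,\dot x)$ over the $n$th side is at most $h(y_n,w_n)+\|w_n\|^2$.

We prove the claim for a nonconstant path, using the tree of Lemma 2.8 with $e=0$. Put

$$H_I=G(x_I)+s_I\,\mathrm{Id},\qquad\Lambda_I=-\log H_I.$$

We have $H_IB\subset\sigma(x_I)+s_IB\subset(\sqrt d+1)H_IB$. For a child $J$ of $I$, it follows from (2.1) that $M^{-1}H_I^2\preceq H_J^2\preceq MH_I^2$. The logarithm is operator monotone, so

$$\|\Lambda_J-\Lambda_I\|\le M.\tag{2.14}$$

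Since $0\le(\log t)/t\le1$ for $t\ge1$, we also have

$$\Lambda_Iw-L(w)=-\log(H_I/\|w\|)\,w\in H_IB\qquad(0<\|w\|\le s_I).\tag{2.15}$$

Define $W_I=0$ at the root and $W_J=W_I+\Lambda_I(x_J-x_I)$ for each child $J$ of $I$. For any descendant $J$ of $I$, (2.14) gives

$$\|W_J-W_I-\Lambda_I(x_J-x_I)\|\le M\sum_{l\ge0}l\,2^{-l}s_I=O(s_I).$$

Put $F_I=E(x_I)-W_I$. By (2.5) and (2.15), there is a constant $M_0$ such that

$$F_J-F_I\in M_0\big(\sigma(x_I)+s_IB\big)\quad\text{for every descendant }J\text{ of }I.\tag{2.16}$$

Give each edge from $I$ to a child the length $s_I$. We show that $I\mapsto F_I+2kM_0\sigma(x_I)$ has an $O(1)$-Lipschitz selection for the resulting tree metric.

Take at most $k$ nodes and add their pairwise last common ancestors. This gives a rooted tree with fewer than $2k$ nodes. Set $b_I=F_I$ at its top. Suppose that $b_I\in F_I+lM_0\sigma(x_I)$ and that $J$ immediately follows $I$ in this finite tree. By (2.1) and (2.16), we can choose

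$$b_J\in F_J+(l+1)M_0\sigma(x_J),\qquad\|b_J-b_I\|\le(l+2)M_0s_I.$$

This is an $O(1)$-Lipschitz selection on the chosen nodes. Lemma 2.3 gives one on the whole tree, which we again call $b_I$.

Consider the affine fields

$$\Phi_I(y)=b_I+W_I+\Lambda_I(y-x_I).$$

We have $b_I+W_I-E(x_I)\in M\sigma(x_I)$. Hence (2.1), (2.5) and (2.15) give

$$\Phi_I(x(t))-E(x(t))\in M\big(\sigma(x(t))+s_IB\big)\qquad(t\in I).\tag{2.17}$$

For a child $J$ of $I$,

$$\Phi_J(y)-\Phi_I(y)=b_J-b_I+(\Lambda_J-\Lambda_I)(y-x_J).$$

The matrices are symmetric, so this field is a gradient. Its integral along $x|_J$ depends only on the endpoints and is $O(s_J^2)$.

Define $\Phi(t)=\Phi_I(x(t))$ on the intervals $I$ of one generation. If the generation is deep enough, (2.17) gives the first part of (2.13). Summing over generations shows that $\int\langle\Phi,\dot x\rangle$ differs by $O(\mu)$ from the integral of the root field. With $I$ the root and $w=x(1)-x(0)$, the latter integral is

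$$\langle b_I,w\rangle+\tfrac12\langle\Lambda_Iw,w\rangle=\Theta(x(0),x(1))+O\big(h(x(0),w)+R^2\big),$$

by (2.15). Now (2.8) and (2.10) give the second part of (2.13). □

## 3 Main results

We first treat finitely many constraints. As in Section 2, the maps $A_i$ are polynomial and the sets $Q_i$ are nonempty, closed and semialgebraic. Put

$$S=\{x\in\mathbb R^d:A_i(x)\in Q_i,\ 1\le i\le p\}.$$

The SFP (1.1) corresponds to the two constraints $(A,Q)$ and $(\mathrm{Id},C)$. Fix $\varepsilon\in(0,1]$. Constants may now also depend on $\varepsilon$.

**Algorithm 3.1** Given $x_n$, choose any index $i_n$ and any $q_n\in P_{Q_{i_n}}(A_{i_n}(x_n))$. Put $r_n=A_{i_n}(x_n)-q_n$ and $g_n=A_{i_n}'(x_n)^*r_n$. Set

$$x_{n+1}=x_n-\lambda_ng_n+e_n,\qquad\lambda_n\ge0,\quad\lambda_n\|g_n\|^2\le(2-\varepsilon)\|r_n\|^2,\tag{3.1}$$

where $e_n$ is an error term.

The stepsize (1.2) satisfies this condition when $\rho_n\le4-2\varepsilon$. A finite run can always be continued with $\lambda_n=0$ and $e_n=0$.

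**Lemma 3.2** *For every closed ball $X$ there are $M$ and $\eta_0\in(0,1)$ such that the following hold for $0<\eta\le\eta_0$.*

(i) *If $x_n\in X$ and $\|r_n\|\le\eta$, then $\|\lambda_ng_n\|\le M/\log(1/\eta)$.*

(ii) *Suppose that, for $m\le n<N$, we have $\|r_n\|\le\eta$ and the points $x_n$, $x_n-\lambda_ng_n$, $x_{n+1}$ lie in $X$. Put $D=\sum\lambda_n\|r_n\|^2$ and $\Pi=\sum\|e_n\|$, with sums over $m\le n<N$. Then*

$$\|x_N-x_m\|\le M(\sqrt D+\Pi),\tag{3.2}$$

$$h\Big(x_m,\ x_N-x_m-\sum e_n\Big)\le M(D+\Pi^2),\tag{3.3}$$

$$\Theta(x_m,x_N)+\frac\varepsilon4D\log\frac1\eta\le M\Pi,\tag{3.4}$$

$$D\le\frac{M(1+\Pi)}{\log(1/\eta)}.\tag{3.5}$$

*Proof* Write $\xi_n=\lambda_ng_n$ and $\delta_n=\lambda_n\|r_n\|^2$. By (3.1), Definition 2.4 and (2.4),

$$\|\xi_n\|^2\le(2-\varepsilon)\delta_n,\qquad h(x_n,\xi_n)\le\delta_n,\qquad\langle E(x_n),\xi_n\rangle\ge\delta_n\Big(\log\frac1{\|r_n\|}-M\Big).\tag{3.6}$$

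Terms with $r_n=0$ are understood to be zero. Since $E$ is bounded, (i) follows.

For (ii), consider the polygon whose sides are alternately $-\xi_n$ and $e_n$. By (2.1) and (3.6), Lemma 2.8 applies with $\mathcal D\le3D+R\Pi$. It gives $R\le M(\sqrt D+\Pi)$, and then (3.2) and (3.3).

Next, $\|\xi_n\|^2\log(\|r_n\|/\|\xi_n\|)\le\|\xi_n\|\|r_n\|\le M\delta_n$. Together with (3.6), this yields

$$\begin{aligned}\Theta(x_n,x_n-\xi_n)&\le\big(-\delta_n+\tfrac12\|\xi_n\|^2\big)\log\frac1{\|r_n\|}+M\delta_n\\&\le-\frac\varepsilon2\delta_n\log\frac1\eta+M\delta_n.\end{aligned}$$

On the side $e_n$, the value of $\Theta$ and the error term of Lemma 2.9 are both $O(\|e_n\|)$. That lemma gives

$$\Theta(x_m,x_N)\le-\Big(\frac\varepsilon2\log\frac1\eta-M\Big)D+M\Pi.$$

This is (3.4) when $\eta_0$ is small. Since $\Theta$ is bounded, (3.5) follows. □

**Theorem 3.3** *Let $z\in S$, and let $\{x_n\}$ be generated by Algorithm 3.1.*

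(i) *For every neighborhood $U$ of $z$ there is $\delta>0$, independent of all choices in the algorithm, with the following property. If $\|x_0-z\|+\sum\|e_n\|\le\delta$, then $\{x_n\}$ stays in $U$ and converges. Its limit $\bar x$ satisfies $A_i(\bar x)\in Q_i$ for every $i$ with $\sum_{n:\,i_n=i}\lambda_n=\infty$.*

(ii) *If $\sum\|e_n\|<\infty$ and $z$ is a cluster point of $\{x_n\}$, then $x_n\to z$.*

(iii) *There is $M_z$ such that, if all $e_n=0$ and $a=\|x_0-z\|>0$ is small enough, then*

$$\|x_n-z\|^2\le\Big(1+\frac{M_z}{\log(1/a)}\Big)\|x_0-z\|^2\quad\text{for all }n.$$

*Proof* Take $X=z+B$. When constructing $\sigma$ and $E$, add the constraint $(\mathrm{Id},\{z\})$, which the algorithm never uses. Admissible fields then satisfy $|\langle v(x),x-z\rangle|\le\|x-z\|^2$. Letting $x\to z$ along rays gives $\sigma(z)=\{0\}$. By (2.5), $E$ is continuous at $z$, and the same argument with (2.4) gives $E(z)=0$. Thus

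$$E(x)=L(x-z)+O(\|x-z\|).\tag{3.7}$$

(i) Fix $\eta\le\eta_0$ so that the bound in Lemma 3.2(i) is at most $1/4$. Choose $a_0\le1/8$ such that $z+a_0B\subset U$ and all residuals at points of $z+a_0B$ have norm at most $\eta$.

Let $\delta\le a_0$, and suppose that $x_0,\dots,x_{N-1}\in z+a_0B$. Then Lemma 3.2(ii) applies, and $\|x_N-x_0\|\le5/8$. From (3.4),

$$\tfrac12\log\tfrac85\,\|x_N-x_0\|^2\le\|E(x_0)\|+M\delta.$$

By (3.7), the right side tends to zero with $\delta$, independently of $N$. For small $\delta$ we obtain $x_N\in z+a_0B$. By induction the whole sequence stays in this ball.

Now (3.5) gives $\sum\lambda_n\|r_n\|^2<\infty$. Applying (3.2) to tails shows that $\{x_n\}$ is Cauchy. Since $\|r_n\|=\operatorname{dist}(A_{i_n}(x_n),Q_{i_n})$, the assertion about the limit follows.

(ii) Apply (i) to tails of the sequence, with arbitrarily small $U$.

(iii) Put $w=x_n-x_0$, which is uniformly small by (i). By (3.4) and (3.7),

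$$\langle x_0-z,w\rangle\log\frac1a+\tfrac12\|w\|^2\log\frac1{\|w\|}\le Ma\|w\|.$$

Hence $\|w\|\log(1/\|w\|)\le2a(\log(1/a)+M)$, which forces $\|w\|\le3a$ for small $a$. Substituting $\log(1/\|w\|)\ge\log(1/a)-\log3$, we get

$$\big(\|x_n-z\|^2-a^2\big)\log\frac1a\le M_za^2.$$

This proves the theorem. □

Part (iii) says that Fejér monotonicity holds asymptotically at every solution. Taking $A_i=\mathrm{Id}$ in part (i) gives the following result.

**Corollary 3.4** *Let $C_1,\dots,C_p\subset\mathbb R^d$ be closed semialgebraic sets with a common point $z$. Let*

$$x_{n+1}\in(1-\lambda_n)x_n+\lambda_nP_{C_{i_n}}(x_n),\qquad\varepsilon\le\lambda_n\le2-\varepsilon,$$

*where every index occurs infinitely often. If $x_0$ is close enough to $z$, then $\{x_n\}$ converges to a point of $C_1\cap\dots\cap C_p$. The neighborhood of $z$ does not depend on the order of the indices.*

We return to the SFP (1.1), with $C$ and $Q$ closed and semialgebraic. Fix a center $u\in\mathbb R^d$ and a cap $\bar\lambda\in(0,\infty]$. The choice $u=0$ corresponds to minimum-norm solutions, and $\bar\lambda=\infty$ leaves (1.2) unchanged.

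**Algorithm 3.5** Given $x_n$, choose $q_n\in P_Q(Ax_n)$ and put $g_n=A^*(Ax_n-q_n)$. Choose

$$x_{n+1}\in P_C\big(x_n-\lambda_ng_n-\alpha_n(x_n-u)\big),\qquad\lambda_n=\min\Big\{\bar\lambda,\frac{\rho_nf(x_n)}{\|g_n\|^2}\Big\}.\tag{3.8}$$

If $g_n=0$, take $\lambda_n=\min\{\bar\lambda,1\}$ and continue.

The weight $\alpha_n$ plays the role of $\lambda_n\beta_n$ in (1.3) and may depend on the iterates. The stepsizes have a positive lower bound depending only on $A$, $\bar\lambda$ and $\inf\rho_n$, but (1.2) need not be bounded above. We therefore put our conditions on $\alpha_n$. For any finite cap, $\alpha_n=\lambda_n\beta_n$ satisfies (3.9) below whenever $\beta_n\ge0$ satisfies the conditions in (1.3).

**Theorem 3.6** *Let $C$ and $Q$ be closed and semialgebraic, and let $\{x_n\}$ be generated by Algorithm 3.5 with*

$$\alpha_n\ge0,\qquad\alpha_n\to0,\qquad\sum\alpha_n=\infty,\qquad2\varepsilon\le\rho_n\le4-2\varepsilon.\tag{3.9}$$

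(i) *Let $z$ be a strict local minimizer of $\|x-u\|$ on $S$. There is $\delta>0$ such that $\|x_0-z\|\le\delta$ and $\sup\alpha_n\le\delta$ imply $x_n\to z$.*

(ii) *For each closed ball $X'$ there is a finite partition of $S\cap(X'+B)$ into $C^1$ manifolds, depending only on $A,C,Q,X'$, with the following property. If $\{x_n\}\subset X'$ has a cluster point in $S$, then $\|x_n-u\|$ converges. Moreover, every cluster point lies in $S$ and is a critical point of $\|\cdot-u\|^2$ on the manifold containing it.*

(iii) *For all $u$ outside a Lebesgue null set depending only on $A,C,Q$, every bounded such sequence with a cluster point in $S$ converges.*

*Proof* Let $X'$ be a closed ball and put $X=X'+B$. Construct $\sigma$ from the constraints $(A,Q)$ and $(\mathrm{Id},C)$, and partition $S\cap X$ by Lemma 2.6(ii). Set

$$V(x)=\tfrac12\|x-u\|^2,\qquad\psi(x)=h(x,x-u),\qquad Z=\{x\in S\cap X:\psi(x)=0\}.$$

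The function $\psi$ is continuous and nonnegative. Each point of $Z$ is critical for $V$ on its manifold, so $V(Z)$ is finite. Constants below may depend on $u$ and $\bar\lambda$.

One iteration of (3.8) consists of two steps of Algorithm 3.1. The first has error $-\alpha_n(x_n-u)$. The second is an exact projection onto $C$. Call iteration $n$ *$b$-close* if

$$x_n\in X',\qquad\operatorname{dist}(x_n,S)\le b,\qquad\alpha_n\le b.$$

In such an iteration the first residual is $O(b)$, and the second has norm at most $\|\lambda_ng_n\|+O(b)$. By Lemma 3.2(i), both residuals and all displacements tend to zero with $b$, uniformly. So for small $b$, Lemma 3.2(ii) applies to every stretch of $b$-close iterations, with $\Pi=O(\sum\alpha_n)$ and with $\eta\to0$ as $b\to0$.

*Step 1.* For every small $b>0$ there is $b'\in(0,b]$ with the following property. If $\operatorname{dist}(x_{n_0},S)\le b'$, and if $x_n\in X'$ and $\alpha_n\le b'$ for $n_0\le n<N$, then $\operatorname{dist}(x_N,S)\le b$.

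By Theorem 3.3(i) and compactness, there is $a\in(0,b]$ such that every run of Algorithm 3.1 that starts within $a$ of $S\cap X$ and has total error at most $a$ stays within $b$ of $S$.

Take $b'\le a$, and let $N$ be the first index at which the assertion fails. Let $m<N$ be the last index with $\operatorname{dist}(x_m,S)\le a$. For $m<n<N$, the point $x_n$ lies in $C\cap X'$ at distance more than $a$ from $S$. Hence $2\lambda_nf(x_n)\ge c$ for a constant $c>0$ independent of $b'$. By (3.5),

$$c(N-m-1)\le M\big(1+b'(N-m)\big).$$

For small $b'$, this bounds $N-m$ independently of $b'$. Decreasing $b'$ makes the total error between $m$ and $N$ at most $a$, which contradicts the choice of $N$.

*Step 2.* For every $\theta>0$ there is $b>0$ such that, if iterations $m,\dots,N-1$ are $b$-close, then

$$\|x_N-x_m\|\le\theta+M\sum_{n=m}^{N-1}\alpha_n,\tag{3.10}$$

$$V(x_N)\le V(x_m)+\theta-\sum_{n=m}^{N-1}\alpha_n\big(\psi(x_n)^2-\theta\big).\tag{3.11}$$

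Here $M$ does not depend on $\theta$.

Inequality (3.10) follows from (3.2) and (3.5). For (3.11), cut the stretch into at most $1+\sum\alpha_n$ blocks, on each of which $\sum\alpha_n\le2$. It suffices to prove on one block that

$$V(x_N)\le V(x_m)+\theta-\sum\alpha_n\psi(x_n)^2.\tag{3.12}$$

Suppose that (3.12) fails for a sequence of blocks with $b\to0$. Place $x_n$ at time $t_n=\sum_{m\le l<n}\alpha_l$. By (3.5), $D\to0$. By (3.2) and the Arzelà–Ascoli argument, along a subsequence we have $t_N\to t^*$ and $\max_n\|x_n-y(t_n)\|\to0$ for a Lipschitz curve $y:[0,2]\to S\cap X$. Passing to the limit in (3.3) gives

$$h\Big(y(t),\ y(t')-y(t)+\int_t^{t'}(y-u)\Big)\le M(t'-t)^2\qquad(0\le t<t'\le t^*).$$

Thus $\dot y+y-u$ is orthogonal to $\sigma(y)$ almost everywhere on $[0,t^*]$.

At almost every time, $\dot y$ is tangent to the manifold $\Sigma$ containing $y$, because $y^{-1}(\Sigma)$ has only countably many isolated points. Hence $\dot y\in\operatorname{span}\sigma(y)$. It follows that $-\dot y$ is the orthogonal projection of $y-u$ onto this span. Since $\sigma(y)\subset B$,

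$$\frac d{dt}V(y)=-\|\dot y\|^2\le-\psi(y)^2.$$

Integration over $[0,t^*]$ contradicts the failure of (3.12).

*Step 3: proof of (ii) and (iii).* Step 1, applied to tails, gives $\operatorname{dist}(x_n,S)\to0$. Consequently $x_{n+1}-x_n\to0$.

Suppose that $V(x_n)$ does not converge. Choose $c_1<c_2$ strictly between its lower and upper limits, with $[c_1,c_2]\cap V(Z)=\emptyset$. By compactness there is $\psi_0>0$ such that $\psi(x_n)\ge\psi_0$ for all large $n$ with $V(x_n)\in[c_1,c_2]$. Apply (3.11) with $\theta<\min\{\psi_0^2,(c_2-c_1)/2\}$. It excludes all sufficiently late upward crossings of $[c_1,c_2]$, a contradiction. So $V(x_n)$ converges.

Suppose that a cluster point $\bar x$ has $\psi(\bar x)>0$. Fix a small $\tau>0$. Along a subsequence $x_m\to\bar x$, let $N$ be the first index with $\sum_{m\le n<N}\alpha_n\ge\tau$. For large $m$, (3.10) gives $\psi(x_n)\ge\psi(\bar x)/2$ on this stretch. Then (3.11) gives

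$$V(x_N)\le V(x_m)-\tfrac14\tau\psi(\bar x)^2+o(1),$$

contrary to the convergence of $V(x_n)$. Thus all cluster points lie in $Z$, which proves (ii).

For each manifold $\Sigma$ of the partition, the semialgebraic set $\{(x,u):x\in\Sigma,\ x-u\perp T_x\Sigma\}$ has dimension $d$. Its fiber over $u$ is therefore finite outside a null set. For such $u$, the set $Z$ is finite, and $x_{n+1}-x_n\to0$ forces convergence. Letting $X'$ run through $B,2B,3B,\dots$ proves (iii).

*Step 4: proof of (i).* Take $X'=z+B$. Choose $s\le1$ such that $z$ is the only minimizer of $V$ on $S\cap(z+sB)$. Choose $c>0$ so that $V(Z)$ misses $(V(z),V(z)+3c]$ and

$$V>V(z)+3c\quad\text{on }S\cap\{s/2\le\|x-z\|\le s\}.$$

By compactness there is $\psi_0>0$ such that the following holds for all small $b$. If $x\in z+sB$, $\operatorname{dist}(x,S)\le b$ and $V(x)\le V(z)+3c$, then $\|x-z\|<s/2$. If in addition $V(x)\ge V(z)+c$, then $\psi(x)\ge\psi_0$.

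Decrease $b$ so that Step 2 holds with $\theta=\min\{\psi_0^2,c/3\}$, and so that a $b$-close iteration moves the point by less than $s/2$ and changes $V$ by less than $c/3$. Take $b'$ from Step 1. Choose $\delta\le\min\{b',s/2\}$ such that $V<V(z)+c$ on $z+\delta B$.

As long as $V(x_n)\le V(z)+2c$, induction and Step 1 show that $\|x_n-z\|<s/2$ and that iteration $n$ is $b$-close. Suppose that $N$ is the first index with $V(x_N)>V(z)+2c$. Let $m-1$ be the last earlier index with $V(x_{m-1})<V(z)+c$. Then (3.11) gives

$$V(x_N)\le V(x_m)+c/3\le V(z)+5c/3,$$

a contradiction. So all iterations are $b$-close, with $\|x_n-z\|<s/2$ and $V(x_n)\le V(z)+2c$.

By (3.5), $\sum_{n<N}\lambda_nf(x_n)\le M(1+\sum_{n<N}\alpha_n)=o(N)$. Hence $\liminf f(x_n)=0$, and the sequence has a cluster point in $S$. By Step 3, all cluster points lie in $Z$. The choices of $c$ and $s$ leave only $z$. Therefore $x_n\to z$. □

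## 4 Conclusion

For closed semialgebraic sets in finite dimensions, the local behavior of the norm-free CQ algorithm does not depend on convexity. The relaxation parameters may range over any compact subinterval of $(0,4)$, small summable errors are harmless, and constraints may be visited in any order. Small, vanishing, nonsummable regularization weights select a strict local minimum-norm solution from nearby starting points. These results give no rate of convergence, and they do not assert that an arbitrary starting point leads to a solution. For exceptional centers $u$, Theorem 3.6(ii) describes the cluster points but does not assert that there is only one.
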